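# Doubly Robust Distribution Estimation under Non-Monotone Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a distribution from records whose entries are missing at random in arbitrary patterns. We are given black-box estimates of the missingness mechanism and of the data law, with unknown Hellinger errors $\varepsilon$ and $\delta$, and each record is complete with probability at least $\kappa$. For any finite model, with no bound on likelihood ratios, we construct a doubly robust estimator that pays $\min(\varepsilon,\delta)$ in Hellinger distance, which is optimal. For total variation and for bounded means the price is $\min(\varepsilon,\delta)\max(\varepsilon,\delta)^{\theta}$, and we show that the critical exponent is
$$\theta(\kappa)=\inf_{a>0}\frac1a\operatorname{arsinh}\Big(\sqrt{\tfrac{\kappa}{1-\kappa}}\,\cosh a\Big).$$
This equals one exactly when $\kappa\ge 1/2$. Below that threshold no estimator attains the usual product of nuisance errors, and $n^{-1/4}$ nuisance rates do not suffice for root-$n$ estimation.

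## 1 Introduction

Data are *missing at random* (MAR) when the chance of observing a given set of entries depends only on the values of those entries [16]. The missingness is *non-monotone* when the observed sets are not nested. This is typical of health records and surveys, where different people skip different tests or questions.

Two nuisance models can correct for missingness: one for the mechanism, used to reweight, and one for the data, used to impute. When a single outcome is missing, doubly robust methods combine them so that the bias of a mean is the product of their errors. Each model then only has to converge at rate $n^{-1/4}$, which is the usual justification for fitting them by machine learning.

For non-monotone patterns, the classical doubly robust score is defined through the inverse of an operator. That inverse is bounded in $L_2$, but the product bound needs a bounded score. Learning a whole distribution raises a further difficulty, even with one missing outcome. A poor imputation model adds variance on rare events, and fast Hellinger rates depend on those events.

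Here we determine how much double robustness is possible under general MAR. We start from the method of Kim, Kennedy and Zubizarreta [9] for counterfactual classification. They replace the unobserved part of an objective by a doubly robust pseudo-outcome and then optimize over an arbitrary feasible set. We apply this idea to the criteria that compare candidate distributions, using a pseudo-outcome truncated at a level chosen from the data.

### 1.1 Related Work

Our results draw on semiparametric missing-data theory and on density estimation by testing.

Influence functions under general MAR go back to Robins, Rotnitzky and Zhao [14], and their unbiasedness when either nuisance is correct is treated in [18, 19]. Models for non-monotone mechanisms are developed in [13, 17]. Chérief-Abdellatif and Näf [4] and Zou et al. [20] recently studied Bayesian and maximum likelihood estimation of the joint law under non-monotone MAR. Such methods can supply one of our two nuisance estimates, but their accuracy rests on the model for the whole record.

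Minimax theory with black-box nuisances was introduced by Balakrishnan, Kennedy and Wasserman [1]. Jin and Syrgkanis [7] show that the product rate is optimal for treatment effects and other linear functionals of a regression. We know of no earlier determination of the optimal rate for non-monotone patterns.

For one missing outcome, Kennedy, Balakrishnan and Wasserman [8] estimate projections of counterfactual densities. Luedtke and Fukumizu [11] prove doubly robust guarantees for generative models, assuming a bounded loss, a curvature condition and a mixed Lipschitz condition. Our Hellinger bound needs none of these.

We borrow the Hellinger test function from [2] and the selection rules from [3, 5]. Hiding perturbations in a fine partition follows [1, 7, 15]. Reducing an $L_p$ estimate for a reversible Markov operator to a two-point inequality is a known technique [10]. The constant in our inequality also appears in work on the numerical index of $L_p$ [12], and our hard instance is modeled on the $L_p$ spectrum of random walk on a tree [6].

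### 1.2 Contribution

We give doubly robust estimators for arbitrary missingness patterns and arbitrary finite models. They do not need to know which nuisance is accurate, or how accurate it is. We prove that the optimal nuisance term in Hellinger distance is the smaller of the two errors. For total variation and bounded means we find the exact exponent $\theta(\kappa)$, which has a phase transition at $\kappa=1/2$. The same exponent governs the ordinary minimax problem in which both nuisances belong to known, correctly specified classes.

## 2 Problem and Setup

Let $W=(W_1,\dots,W_k)\sim P$ have standard Borel coordinates, and let $R\subseteq\{1,\dots,k\}$ be the observed pattern. We see $n$ independent copies of $Z=(R,W_R)$, with $n$ even. Write $\star$ for the complete pattern and $A=\mathbb 1(R=\star)$. Let $X$ be a block of coordinates, possibly empty, that belongs to every pattern.

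The target is the law $Q$ of $Y$, where $Y$ is a known function of $W$. We are given a finite set $\mathcal Q$ of candidate laws, which need not contain $Q$. An infinite model can be replaced by a net.

**Identification.** Throughout, we assume the following for a known $\kappa\in(0,1)$.

- **(C1)** *Missing at random:* $\Pr(R=r\mid W=w)=\pi_r(w_r)$, where $\pi_r\ge0$ and $\sum_r\pi_r(w_r)=1$ for every $w$.
- **(C2)** *Positivity:* $\pi_\star(w)\ge\kappa$ for every $w$.

**Nuisance estimates.** Two estimates are built on separate data and treated as fixed. The first is a mechanism $\hat\pi$ satisfying (C1) and (C2). The second is a conditional law of $W$ given $X$. Let $\hat P$ combine this conditional law with the true marginal of $X$; our algorithms never use that marginal. The errors are
$$\delta=H(P,\hat P),\qquad \varepsilon^2=\int\sum_r\big(\sqrt{\pi_r}-\sqrt{\hat\pi_r}\big)^2\,d(P+\hat P).$$

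**Notation.** We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, $\mathrm{TV}$ for total variation, and $Pf=\int f\,dP$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. Constants in $\lesssim$ and $\asymp$ depend only on $\kappa$ and, where it appears, $\theta$. The triangle inequality in $L_2$ gives
$$\sqrt{PF}\le\sqrt{P'F}+\sqrt B\,H(P,P')\qquad\text{whenever }0\le F\le B.\tag{1}$$
Finally, put
$$\tau=\sqrt{\frac{\kappa}{1-\kappa}},\qquad m_\theta=\sup_{a\ge0}\frac{\sinh(\theta a)}{\cosh a},\qquad\theta(\kappa)=\inf_{a>0}\frac{\operatorname{arsinh}(\tau\cosh a)}{a}.$$
Letting $a\to\infty$ shows that $\theta(\kappa)\le1$. The inequality is strict exactly when $\tau\cosh a<\sinh a$ for some $a$, that is, when $\kappa<1/2$. Moreover $m_\theta<\tau$ for $0\le\theta<\theta(\kappa)$, and $m_\theta>\tau$ for $\theta>\theta(\kappa)$.

## 3 Estimation Algorithm

We first estimate $P\psi$ for a function with $|\psi|\le1$. Define the information operator
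$$\mathcal I\varphi(w)=\sum_r\hat\pi_r(w_r)\,\mathbb E_{\hat P}[\varphi(W)\mid W_r=w_r].$$
It is self-adjoint on $L_2(\hat P)$ with spectrum in $[\kappa,1]$. Hence $\varphi=\mathcal I^{-1}\psi=\sum_{j\ge0}(\mathrm{Id}-\mathcal I)^j\psi$ exists and can be computed from the nuisance estimates. The classical pseudo-outcome is the conditional mean of $\varphi$ under $\hat P$ given the observed entries. It can be heavy-tailed although $\psi$ is bounded.

For $L\ge1$, let $\varphi_L$ be $\varphi$ clipped to $[-L,L]$. Let $D_r(w_r)$ be a version of $\mathbb E_{\hat P}[\varphi_L\mid W_r=w_r]$ bounded by $L$. Clipping leaves the residual $\rho=\psi-\sum_r\hat\pi_rD_r$, which we recover from complete records. Our pseudo-outcome is
$$\Gamma_L(Z)=D_R(W_R)+\frac{A\,\rho(W)}{\hat\pi_\star(W)}.\tag{2}$$

To choose $L$, fix $0\le\theta<\theta(\kappa)$ and set
$$p=\frac2{1-\theta},\qquad b_\theta=\frac1{(1-\kappa)\tau(\tau-m_\theta)}\ge\frac1\kappa .$$
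We monitor the observable statistic
$$U_L(Z)=|D_R|^p+\mathbb E_{\hat P}\big[|\varphi_L|^p\mid X\big]+A\Big(\sum_r\hat\pi_r|D_r|^p+L^{p-1}|\rho|\Big).\tag{3}$$
Split the sample into halves. We say that $L$ *passes at tolerance* $v$ if the average of $U_L$ over the first half is at most $2v$.

> **Algorithm 1: Doubly robust estimator of $P\psi$**
>
> **Input:** $\psi$, $\theta$, and a confidence parameter $t\in[1,n]$.
>
> 1. Compute $\varphi=\mathcal I^{-1}\psi$.
> 2. Among $L\in\{1,2,4,\dots\}$ with $L^p\le n/t$, let $\hat L$ be the largest that passes at tolerance $28b_\theta^p$. If none passes, set $\hat L=1$.
> 3. Return $\hat T(\psi)$, the average of $\Gamma_{\hat L}$ over the second half.

**Total variation.** Identify the candidates with their densities relative to a common dominating measure. For each set $S=\{f>g\}$ with $f,g\in\mathcal Q$, estimate $Q(S)$ by Algorithm 1 with confidence parameter $t+4\log|\mathcal Q|$. Call the estimate $\hat T_S$, and let
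$$\hat Q_{\rm TV}\in\arg\min_{f\in\mathcal Q}\max_S|f(S)-\hat T_S|.$$
If the confidence parameter exceeds $n$, return any candidate.

**Hellinger distance.** For each unordered pair of distinct $f,g\in\mathcal Q$, put
$$h=H(f,g),\qquad\psi=\frac{\sqrt f-\sqrt g}{\sqrt f+\sqrt g}(Y),\qquad 0/0=0.$$
Use $\theta=0$ and a sufficiently large constant $L$ depending only on $\kappa$. If $L$ passes at tolerance $42h^2/\kappa^2$, average $\Gamma_L$ over the second half. Otherwise average $A\psi/\hat\pi_\star$ there. Declare $f$ the winner if the average is positive, and $g$ otherwise.

The estimator $\hat Q_H$ minimizes, over $f\in\mathcal Q$, the largest Hellinger distance from $f$ to a candidate that beats it. This distance is taken to be zero if there is no such candidate.

## 4 Minimax Analysis

We state the upper bounds first and then the lower bounds. All proofs are in Appendix B.

**Theorem 4.1 (Hellinger Rate).** *For every $t\ge1$, with probability at least $1-2e^{-t}$,*
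$$H(\hat Q_H,Q)\lesssim\min_{f\in\mathcal Q}H(f,Q)+\sqrt{\frac{\log|\mathcal Q|+t}{n}}+(\varepsilon\wedge\delta).$$

The first two terms are the usual guarantee for complete data. One accurate nuisance preserves this guarantee however poor the other is. For weaker losses, the second nuisance helps as well.

**Theorem 4.2 (Rates for Means and Total Variation).** *Let $0\le\theta<\theta(\kappa)$ and $1\le t\le n$. Each of the following holds with probability at least $1-4e^{-t/2}$, for a constant $C=C(\kappa,\theta)$:*
$$|\hat T(\psi)-P\psi|\le C\Big\{\sqrt{t/n}+(\varepsilon\wedge\delta)(\varepsilon\vee\delta)^\theta\Big\},$$
$$\mathrm{TV}(\hat Q_{\rm TV},Q)\le3\min_{f\in\mathcal Q}\mathrm{TV}(f,Q)+C\Big\{\sqrt{\frac{\log|\mathcal Q|+t}{n}}+(\varepsilon\wedge\delta)(\varepsilon\vee\delta)^\theta\Big\}.$$

The constants do not depend on the dimension or on the number of patterns. A union bound extends the first inequality to the risks of any finite set of classifiers under a bounded loss. It therefore also controls constrained risk minimization in the manner of [9].

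**Theorem 4.3 (Lower Bounds).** *Fix $\kappa\in(0,1)$, $n$, and $\varepsilon_0,\delta_0\in(0,1]$. For each bound below there are a sample space, nuisance estimates, a target $Y$ and a model with $|\mathcal Q|=2$ that have the following property. For every estimator $\hat Q$, the bound holds with probability at least $1/3$ under some $(P,\pi)$ satisfying (C1), (C2), $Q\in\mathcal Q$, $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$.*

1. *With a single incomplete pattern, $H(\hat Q,Q)\gtrsim\varepsilon_0\wedge\delta_0$.*
2. *For any fixed $\theta>\theta(\kappa)$, with binary $Y$ and a number of patterns depending only on $(\kappa,\theta)$,*
$$\mathrm{TV}(\hat Q,Q)\gtrsim(\varepsilon_0\wedge\delta_0)(\varepsilon_0\vee\delta_0)^\theta.$$

*Both bounds persist if $dP/d\hat P$ and all $\pi_r/\hat\pi_r$ are required to lie in $[1/2,2]$.*

Since $Y$ is binary in part 2, that bound also applies to estimating one mean. The next result shows that the exponent is unchanged when the nuisances come from known classes.

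**Corollary 4.1 (Correctly Specified Nuisance Classes).** *Let $4\le d\le n$. Suppose that $P$ and $\pi$ lie in known classes of size at most $e^d$, with every candidate mechanism satisfying (C1) and (C2).*

1. *For $0\le\theta<\theta(\kappa)$, any $P\psi$ with $|\psi|\le1$ can be estimated with error $O_{\mathbb P}\big(n^{-1/2}+(d/n)^{(1+\theta)/2}\big)$, uniformly over such classes.*
2. *For $\theta>\theta(\kappa)$, there are such classes and such a $\psi$ for which every estimator has error $\gtrsim(d/n)^{(1+\theta)/2}$ with worst-case probability at least $1/3$.*

## 5 Numerical Values and Case Study

### 5.1 Numerical Values

Root-$n$ estimation has two critical orders. The first is $n^{-1/(2+2\theta(\kappa))}$ for a common nuisance error. The second is $n^{\theta(\kappa)/(1+\theta(\kappa))}$ for the class complexity $d$.

| $\kappa$ | $\theta(\kappa)$ | Critical nuisance error | Critical $d$ |
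|---|---|---|---|
| $\ge0.5$ | 1 | $n^{-0.25}$ | $n^{0.50}$ |
| 0.25 | 0.74 | $n^{-0.29}$ | $n^{0.43}$ |
| 0.10 | 0.47 | $n^{-0.34}$ | $n^{0.32}$ |
| 0.01 | 0.15 | $n^{-0.43}$ | $n^{0.13}$ |

Few patterns are needed to lose the product rate. Taking $q=2$ in Appendix B.3 shows that three incomplete patterns suffice whenever $\kappa<1/10$.

### 5.2 Case Study: Counterfactual Outcomes

Let $W=(X,Y^a)$, where the potential outcome $Y^a$ is observed only under treatment $a$. Writing $\hat\mu=\mathbb E_{\hat P}[\psi\mid X]$, we have $\varphi=\hat\mu+(\psi-\hat\mu)/\hat\pi_\star$. For $L\ge3/\kappa$, formula (2) becomes $\hat\mu+A(\psi-\hat\mu)/\hat\pi_\star$, which is the pseudo-outcome of [9].

Here $\varphi$ is bounded, so means enjoy the product rate. Hellinger estimation does not. By Theorems 4.1 and 4.3, the optimal nuisance term for learning a counterfactual distribution over arbitrary models is $\varepsilon\wedge\delta$.

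## 6 Discussion

Protection against one wrong nuisance model survives under every MAR pattern and for every finite density model. The multiplication of errors survives only in part, to a degree set by the probability of a complete record.

Some limitations remain. We identify the critical exponent, but for $\kappa\le1/2$ we do not determine the subpolynomial factors at $\theta=\theta(\kappa)$. The lower bounds are worst-case over patterns and nuisance estimates, and particular problems can be easier. We have not optimized the dependence of the constants on $\kappa$, and we assume that conditional expectations under $\hat P$ can be evaluated exactly.

Finally, $\varepsilon$ is measured under both $P$ and $\hat P$. If $\varepsilon_P$ is the error under $P$ alone, then (1) gives
$$\varepsilon^2\le3\varepsilon_P^2+4\delta^2.\tag{4}$$
The two measures are therefore equivalent when $\delta\lesssim\varepsilon_P$. They are also equivalent in the setting of Section 5.2, where the mechanism depends only on $X$.

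# APPENDIX

## A Additional Technical Results

**Lemma A.1 (Inversion in $L_p$).** *Let $0\le\theta<\theta(\kappa)$ and $p=2/(1-\theta)$. Then $\mathcal I$ is invertible on $L_p(\hat P)$, and its inverse has norm at most $b_\theta$. In particular, $b_0=1/\kappa$.*

*Proof.* Form a mechanism $\pi^\circ$ by subtracting $\kappa$ from $\hat\pi_\star$ and dividing all pattern probabilities by $1-\kappa$. Draw $W\sim\hat P$ and let $Z^\circ$ be its record under $\pi^\circ$. By (C1),
$$\mathcal I=(1-\kappa)(\tau^2+\mathcal T),\qquad\mathcal Tf=\mathbb E\big[\mathbb E[f(W)\mid Z^\circ]\mid W\big].$$
The operator $\mathcal T$ is a contraction on $L_p$ and is positive semidefinite on $L_2$.

Write $s^{\langle p-1\rangle}=|s|^{p-1}\operatorname{sign}s$. For real numbers $f,g$,
$$\big|g f^{\langle p-1\rangle}-f g^{\langle p-1\rangle}\big|\le m_\theta\big(|f|^p+|g|^p\big).\tag{5}$$
This is trivial if $fg=0$. Otherwise the two products on the left have the same sign. Write $|f|^p=se^a$ and $|g|^p=se^{-a}$. The left side is then $2s|\sinh\theta a|$, while $|f|^p+|g|^p=2s\cosh a$.

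Now take $f\in L_p$ and $\sigma\ge\tau$, and put $g=\mathbb E[f\mid Z^\circ]/\sigma$. Then
$$\sigma f+\mathbb E[g\mid W]=\sigma^{-1}(\sigma^2+\mathcal T)f,\qquad\sigma g-\mathbb E[f\mid Z^\circ]=0.$$
Multiply these by $f^{\langle p-1\rangle}$ and $g^{\langle p-1\rangle}$ respectively, take expectations, and add. By (5) and Hölder's inequality,
$$(\sigma-m_\theta)\big(\|f\|_p^p+\|g\|_p^p\big)\le\sigma^{-1}\|(\sigma^2+\mathcal T)f\|_p\,\|f\|_p^{p-1}.$$
Hence $\|(\sigma^2+\mathcal T)f\|_p\ge\tau(\tau-m_\theta)\|f\|_p$ for every $\sigma\ge\tau$.

For $\sigma>1$ the operator $\sigma^2+\mathcal T$ is invertible by a Neumann series. The uniform lower bound lets us decrease $\sigma^2$ to $\tau^2$ in steps of fixed size, keeping invertibility at each step. ∎

**Lemma A.2 (Bias and variance).** *In the notation of Section 3, let $u=\mathbb EU_L$. With constants depending only on $\kappa$:*

- *(a)* $|\mathbb E\Gamma_L-P\psi|\lesssim u^{1/p}(\varepsilon\wedge\delta)(\varepsilon\vee\delta)^\theta+\min\{uL^{1-p},\,\varepsilon(uL^{2-p})^{1/2}\}$.
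- *(b)* $|\Gamma_L|\lesssim L$ *and* $\mathbb E\Gamma_L^2\lesssim u^{2/p}+uL^{2-p}$.
- *(c)* $u\le8\hat P|\varphi|^p+10L^p\delta^2$.
- *(d) Except with probability $\exp\{-nv/(30L^p)\}$, the level $L$ passes at tolerance $v$ if $u\le v$, and fails if $u>4v$.*

*Proof.* Let $\mu$ be the measure on pairs $(r,w)$ given by $(\pi_r+\hat\pi_r)\,d(P+\hat P)$. For any mechanism $\pi'$ satisfying (C1), conditional Jensen gives
$$\sum_r\hat P\big(\pi'_r|D_r|^p\big)\le\hat P|\varphi_L|^p.\tag{6}$$
Combining (3), (6), (C2) and $|\rho|\le2L$,
$$\int|D|^pd\mu\le\frac{2u}\kappa,\qquad P|\rho|\le\frac{uL^{1-p}}\kappa,\qquad P\rho^2\le\frac{2uL^{2-p}}\kappa.\tag{7}$$
Part (b) follows from (2), (7) and $\mathbb E|D_R|^p\le u$.

For (a), both mechanisms sum to one, so
$$\sum_r\hat P\{(\pi_r-\hat\pi_r)D_r\}=\hat P\Big\{\varphi_L\sum_r(\pi_r-\hat\pi_r)\Big\}=0.$$
Therefore
$$\mathbb E\Gamma_L-P\psi=\sum_r\int(\pi_r-\hat\pi_r)D_r\,d(P-\hat P)+P\Big\{\frac{\pi_\star-\hat\pi_\star}{\hat\pi_\star}\,\rho\Big\}.\tag{8}$$
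The first term equals $\int D\alpha\beta\,d\mu$, where
$$\alpha=\frac{\pi_r-\hat\pi_r}{\pi_r+\hat\pi_r},\qquad\beta=\frac{d(P-\hat P)}{d(P+\hat P)}.$$
Both functions are bounded by one, and their $L_2(\mu)$ norms are at most $2\varepsilon$ and $2\delta$. A function bounded by one satisfies $\|\cdot\|_{2/\theta}\le\|\cdot\|_2^\theta$. Apply Hölder's inequality with exponents $(p,2,2/\theta)$, giving the exponent $2$ to the factor with the smaller error. With (7), this yields the first term of (a).

The second term of (8) is at most $\kappa^{-1}\min\{P|\rho|,\,2\varepsilon(P\rho^2)^{1/2}\}$ in absolute value. Applying (7) completes (a).

For (c), we have $\rho=\mathcal I(\varphi-\varphi_L)$ almost surely under $\hat P$, and $\mathcal I$ is an $L_1(\hat P)$ contraction. Thus $L^{p-1}\hat P|\rho|\le\hat P|\varphi|^p$. By (6), the mean of $U_L$ under $(\hat P,\pi)$ is then at most $4\hat P|\varphi|^p$. Since $0\le U_L\le5L^p$, applying (1) to $F(w)=\sum_r\pi_r(w_r)U_L(r,w_r)$ gives (c).

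Part (d) is the multiplicative Chernoff bound for $n/2$ variables in $[0,5L^p]$. ∎

When $\kappa>1/2$, the Neumann series for $(\tau^2+\mathcal T)^{-1}$ converges in supremum norm. Then $|\varphi|\le1/(2\kappa-1)$, no clipping is needed, and (8) gives the full product $\varepsilon\delta$.

The next lemma reduces the lower bounds to two equations.

**Lemma A.3 (Indistinguishable alternatives).** *Let $\kappa_0\in(\kappa,1)$ and $\tau_0^2=\kappa_0/(1-\kappa_0)$. Let $(K,V)$ be finite-valued, with all conditional probabilities of $V$ given $K$ being multiples of $1/N$. Write $\omega$ for the law of $K$. Let $x,x'$ be functions of $K$ with $\mathbb Ex'=0$, and let $\gamma,\gamma'$ be functions of $V$. Suppose that all four are bounded by a sufficiently small constant depending on $(\kappa,\kappa_0)$, and that*
$$\mathbb E[x\mid V]+\gamma+\tfrac12\gamma'\,\mathbb E[x'\mid V]=0,\tag{9}$$
$$\tau_0^2x-\mathbb E[\gamma\mid K]-\tfrac12x'\,\mathbb E[\gamma'\mid K]=0.\tag{10}$$
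*Then there is a problem with $N$ incomplete patterns and estimates $(\hat P,\hat\pi)$ under which the coordinate $K$ has law $\omega$. For every $n$, it has a finite family of pairs $(P_b,\pi_b)$ satisfying (C1) and (C2) such that, with constants depending on $\kappa_0$:*

1. *$K$ has law $(1+x)\omega$ under every $P_b$, and the ratios $dP_b/d\hat P$ and $\pi_{b,r}/\hat\pi_r$ lie in $[1/2,2]$.*
2. *$\delta\lesssim\|x\|_2+\|x'\|_2$ and $\varepsilon\lesssim\|\gamma\|_2+\|\gamma'\|_2$. The $\chi^2$ divergence of one record from its law under $(\hat P,\hat\pi)$ is at most a constant times the sum of the four squared norms.*
3. *The uniform mixture of the $n$-sample laws is within total variation $1/10$ of the $n$-sample law under $(\hat P,\hat\pi)$.*

*Proof.* Choose maps $F(k,\cdot)$ that send the uniform law on $\mathbb Z_N$ to the law of $V$ given $K=k$. Under $\hat P$, draw independently $K\sim\omega$, $S$ uniform on $\mathbb Z_N$, and $X$ uniform on $[0,1]$. Set
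$$V_s=F(K,S+s),\qquad W=\big(X,K,(V_s)_{s\in\mathbb Z_N}\big).$$
Pattern $s$ reveals $(X,V_s)$. Let $\hat\pi_s=(1-\kappa_0)/N$ and $\hat\pi_\star=\kappa_0$. Each $(K,V_s)$ is distributed as $(K,V)$. Also, $N^{-1}\sum_sg(V_s)=\mathbb E[g(V)\mid K]$ almost surely, for every function $g$.

Given small functions $f(K)$ and $g(V)$ with $\mathbb Ef=0$, define a perturbation by
$$dP=(1+f(K))\,d\hat P,\qquad\pi_s=\hat\pi_s(1+g(V_s)),\qquad\pi_\star=1-\sum_s\pi_s.$$
This satisfies (C1) and (C2) on the whole product space. The likelihood ratio of a record is
$$(1+\mathbb E[f\mid V=V_s])(1+g(V_s))\ \text{ on pattern }s,\qquad(1+f(K))(1-\tau_0^{-2}\mathbb E[g\mid K])\ \text{ on }\star.\tag{11}$$

Taking expectations in (9) and (10) and adding gives $\mathbb Ex=0$. We may therefore use the four types
$$(f,g)=(4x,0),\quad(0,4\gamma),\quad(x',\gamma'),\quad(-x',-\gamma').$$
By (9) and (10), the average of (11) over these types is identically one.

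Divide $[0,1]$ into $G=20n^2$ equal cells. Let $b$ range over assignments of types to cells that use each type equally often. Define $(P_b,\pi_b)$ by applying the type of the cell containing $X$. Claim 1 is immediate. Claim 2 follows from $|\sqrt{1+z}-1|\le|z|$, formula (11) and conditional Jensen.

For claim 3, the $n$ values of $X$ fall in distinct cells except with probability at most $n^2/G$. On that event their types are sampled without replacement, so they are within total variation $n^2/G$ of independent uniform types. Independent uniform types give exactly the law under $(\hat P,\hat\pi)$. The total distance is at most $2n^2/G=1/10$. ∎

## B Proofs

### B.1 Proof of Theorem 4.1

Fix a pair $f,g$. We have $(f-g)\psi=(\sqrt f-\sqrt g)^2$ and $2(f+g)\psi=(f-g)+(\sqrt f-\sqrt g)^2\psi$. It follows that $\int f\psi\ge h^2/4$. Also $\int f\psi^2\le h^2$.

Suppose that $\eta=H(Q,f)\le ch$ and $\varepsilon\wedge\delta\le ch$, where $c\le1/(2L)$ is chosen below. By (1) and Cauchy–Schwarz,
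$$P\psi^2\le(h+\eta)^2\le4h^2,\qquad P\psi\ge h^2/4-\eta(2h+\eta)\ge(1/4-3c)h^2.$$

Put $v=42h^2/\kappa^2$. If $\delta\le ch$, then $\hat P\psi^2\le(h+\eta+\delta)^2\le4h^2$. In that case Lemmas A.1 and A.2(c) give $u\le32h^2/\kappa^2+10L^2c^2h^2\le v$. Condition on the first half of the sample and on the event in Lemma A.2(d). There are two cases.

- **The level passes.** Then $u\le4v$. By Lemma A.2, the bias is at most $C_\kappa(c+1/L)h^2$ and the second moment is at most $C_\kappa h^2$, where $C_\kappa$ depends on neither $c$ nor $L$.
- **The level fails.** Then $\delta>ch$, so $\varepsilon\le ch$. The statistic $A\psi/\hat\pi_\star$ has bias at most $2\varepsilon(P\psi^2)^{1/2}/\kappa\le4ch^2/\kappa$ and second moment at most $4h^2/\kappa^2$.

Choose $L$ large and then $c$ small, both depending only on $\kappa$. In either case the statistic has mean at least $h^2/8$, variance $\lesssim h^2$, and absolute value $\lesssim1$. By Bernstein's inequality and Lemma A.2(d), $f$ wins except with probability $2e^{-c'nh^2}$, where $c'=c'(\kappa)>0$. The same argument applies with $f$ and $g$ exchanged, since this reverses the sign of the statistic and leaves $U_L$ unchanged.

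Let $f_0$ be a closest candidate to $Q$. For a large enough constant $C$, put
$$r=C\Big\{H(Q,f_0)+(\varepsilon\wedge\delta)+\sqrt{(\log|\mathcal Q|+t)/n}\Big\}.$$
With probability at least $1-2e^{-t}$, $f_0$ beats every candidate at distance at least $r$. The selection criterion is then at most $r$ at $f_0$, and hence also at $\hat Q_H$. If these two candidates differ, one beats the other, so $H(\hat Q_H,f_0)\le r$. The triangle inequality finishes the proof. ∎

### B.2 Proof of Theorem 4.2

Let $v=28b_\theta^p$. Lemma A.1 gives $\hat P|\varphi|^p\le b_\theta^p$. By Lemma A.2(c), every level with $L^p\delta^2\le2$ has $\mathbb EU_L\le v$. This includes $L=1$, because $\delta^2\le2$.

The conclusions of Lemma A.2(d) hold at all levels except with probability
$$\sum_Le^{-n/(2L^p)}\le\sum_{j\ge0}e^{-4^jt/2}\le2e^{-t/2}.$$
On this event the selected level has $u\le4v\lesssim1$. It is also at least as large as every dyadic $L$ with $L^p\le\min(2/\delta^2,n/t)$. Therefore
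$$z:=\hat L^{-p/2}\lesssim\delta\vee\sqrt{t/n}.$$

Condition on the first half. By Lemma A.2(a), the bias is at most a constant times
$$(\varepsilon\wedge\delta)(\varepsilon\vee\delta)^\theta+(z\wedge\varepsilon)z^\theta.$$
If $\delta\ge\sqrt{t/n}$, the last term is $\lesssim(\varepsilon\wedge\delta)\delta^\theta$. Otherwise it is $\lesssim\sqrt{t/n}$.

By Lemma A.2(b), the variance is $\lesssim1$ and $|\Gamma_{\hat L}|\lesssim(n/t)^{1/p}\le\sqrt{n/t}$. Bernstein's inequality bounds the sampling error by $C\sqrt{t/n}$ except with probability $2e^{-t/2}$. This proves the first claim.

The second claim is trivial if $t+4\log|\mathcal Q|>n$. Otherwise a union bound over at most $|\mathcal Q|^2$ sets controls $e=\max_S|\hat T_S-Q(S)|$. The distance between two candidates is attained on one of these sets. Hence, for any $f\in\mathcal Q$,
$$\mathrm{TV}(\hat Q_{\rm TV},f)\le2\max_S|f(S)-\hat T_S|\le2\,\mathrm{TV}(f,Q)+2e.$$
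The triangle inequality gives the result. ∎

### B.3 Proof of Theorem 4.3

Put $\ell=\varepsilon_0\wedge\delta_0$ and $\Delta=\varepsilon_0\vee\delta_0$, so that $\ell\Delta=\varepsilon_0\delta_0$. Below, $c>0$ is a sufficiently small constant.

We apply Lemma A.3, with $(\hat P,\hat\pi)$ itself as the null hypothesis. Let $\mathcal Q$ consist of the null and alternative laws of $Y$. By claim 3, any test between the null and the mixture has error probabilities summing to at least $9/10$. So under some admissible pair, any estimator misses by at least half the distance between the two laws with probability at least $1/3$. It remains to solve (9) and (10).

**Part 1.** Take $\kappa_0=(1+\kappa)/2$. Let $K\in\{0,1,2\}$ with $\omega(1)=\omega(2)=\Delta^2/4$, and let $V=\mathbb 1(K\ne0)$, so that $N=1$. With $s=\mathbb 1(K=2)-\mathbb 1(K=1)$, set
$$x'=\frac{c\delta_0}{\Delta}s,\qquad\gamma'=\frac{c\varepsilon_0}{\Delta}V,\qquad x=\frac{c^2\ell}{2\tau_0^2\Delta}s,\qquad\gamma=0.$$
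Equation (9) holds because $\mathbb E[s\mid V]=0$, and (10) holds by substitution. For small $c$, Lemma A.3 gives $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$. With $Y=K$, the Hellinger distance between the two laws is $\asymp\|x\|_2\asymp c^2\ell$.

**Part 2.** Since $\theta>\theta(\kappa)$, there is $a>0$ such that $q=e^{2a}$ is rational and
$$\tau_0:=\frac{\sinh(\theta a)}{\cosh a}>\tau.$$
This defines $\kappa_0>\kappa$. The number $\lambda=q^{(1+\theta)/2}$ satisfies
$$\lambda^2=(q+1)\tau_0\lambda+q.\tag{12}$$

*The pair $(K,V)$.* Let $J\ge4$ be the smallest even integer with $q^{-J/2}\le\Delta$, so that $q^{-J/2}\asymp\Delta$. Draw an edge $\{j,j+1\}$ of the path $0,1,\dots,J$ with probability proportional to $q^{-j}$. Let $K$ be its even endpoint and $V$ its odd endpoint. Node $j$ has probability $\asymp q^{-j}$.

Given an interior endpoint $j$, the other endpoint is $j-1$ with probability $q/(q+1)$ and $j+1$ with probability $1/(q+1)$. These probabilities are rational and do not depend on $J$. Thus $N$ depends only on $(\kappa,\theta)$.

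*A solution away from the last edge.* Define
$$u_0=\frac{c^2\ell}{\Delta}\lambda^{-J},\qquad u_1=\tau_0u_0,\qquad u_{j+1}=(q+1)\tau_0u_j+qu_{j-1}.$$
The coefficients are positive, so (12) and induction give $u_j\asymp u_0\lambda^j$. Put $\xi_j=(-1)^{\lfloor j/2\rfloor}u_j$. For $0<j<J$, the recursion becomes
$$\frac{q\xi_{j-1}+\xi_{j+1}}{q+1}=(-1)^j\tau_0\xi_j.\tag{13}$$
Set $x(j)=\xi_j$ for even $j<J$, and $\gamma(j)=\tau_0\xi_j$ for odd $j$. For scalars $\alpha,\beta$ to be chosen, set
$$x'=\alpha\Big\{\mathbb 1(K=J)-\frac{\omega(J)}{\omega(0)}\mathbb 1(K=0)\Big\},\qquad\gamma'=\beta\,\mathbb 1(V=J-1).$$
Since $J\ge4$, the product terms in (9) and (10) vanish except at nodes $J-1$ and $J$. At every other node, the relevant equation follows from (13) or from $u_1=\tau_0u_0$.

*The last edge.* Using (13) at $j=J-1$, the two remaining equations are
$$x(J)+\tfrac12\alpha\beta=\xi_J,\qquad\tau_0^2x(J)-\tfrac12\alpha\beta=\tau_0\xi_{J-1}.$$
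They are solved by
$$x(J)=\frac{\xi_J+\tau_0\xi_{J-1}}{1+\tau_0^2},\qquad\alpha=\frac{c\delta_0}\Delta,\qquad\beta=\frac{2(\xi_J-x(J))}\alpha.$$
In particular, $|x(J)|\lesssim c^2\ell/\Delta$ and $|\beta|\lesssim c\varepsilon_0/\Delta$.

*Sizes.* All four functions have supremum norm $\lesssim c$. Since $\lambda^2/q=q^\theta>1$,
$$\|x\|_2^2+\|\gamma\|_2^2\lesssim\frac{c^4\ell^2}{\Delta^2}\sum_{j=0}^Jq^{-j}\lambda^{2(j-J)}\lesssim c^4\ell^2.$$
Also $\|x'\|_2\lesssim c\delta_0$ and $\|\gamma'\|_2\lesssim c\varepsilon_0$. For small $c$, Lemma A.3 therefore applies and gives $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$.

Take $Y=\mathbb 1(K=0)$. Its two laws differ in total variation by
$$\omega(0)u_0\asymp\frac{c^2\ell}\Delta\,q^{-J(1+\theta)/2}\asymp c^2\ell\,\Delta^\theta.\qquad∎$$

### B.4 Proof of Corollary 4.1

**Upper bound.** Take $X$ empty and reserve half of the data for fitting. On that half, choose $\hat P$ to maximize $\prod_ip'_{R_i}(W_{i,R_i})$ over candidate laws $P'$, where $p'_r$ is the density of $W_r$ under $P'$. Choose $\hat\pi$ to maximize $\prod_i\pi'_{R_i}(W_{i,R_i})$ over candidate mechanisms. By (C1) and (C2),
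$$\mathbb E\sqrt{p'_R/p_R}=1-\tfrac12\sum_r\int\pi_r\big(\sqrt{p_r}-\sqrt{p'_r}\big)^2\le1-\tfrac\kappa2H^2(P,P'),$$
$$\mathbb E\sqrt{\pi'_R/\pi_R}=1-\tfrac12P\sum_r\big(\sqrt{\pi_r}-\sqrt{\pi'_r}\big)^2.$$
A maximizer has sample likelihood ratio at least one against the truth. Markov's inequality for the square root of this ratio and a union bound give $\delta^2+\varepsilon_P^2\lesssim(d+t)/n$, except with probability $2e^{-t}$. By (4), the same bound holds for $\varepsilon^2$. Now apply Theorem 4.2 to the remaining data.

**Lower bound.** Use part 2 of Appendix B.3 with $\varepsilon_0=\delta_0=\sqrt{d/n}$. Let $\Lambda_b$ be the $n$-sample likelihood ratio of alternative $b$ against the null. For small $c$, claim 2 of Lemma A.3 gives $\mathbb E\Lambda_b^2=(1+\chi^2)^n\le e^{d/2}$ under the null.

Draw $B=\lfloor e^d\rfloor-1$ alternatives independently and uniformly. By Cauchy–Schwarz, the expected total variation between their mixture and the full mixture is at most $\frac12(e^{d/2}/B)^{1/2}$, which is below $1/5$ for $d\ge4$. Some fixed selection therefore has a mixture within $3/10$ of the null.

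The selected laws and mechanisms, together with $\hat P$ and $\hat\pi$, form two classes of size at most $e^d$. Under every selected alternative, the mean of $\mathbb 1(K=0)$ differs from its null value by the same amount, which is $\asymp(d/n)^{(1+\theta)/2}$. Any test has error probabilities summing to at least $7/10$, so the testing argument of Appendix B.3 completes the proof. ∎
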